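\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{On the Instability of the Receding-Horizon Method\\ for Wave Equations without Exact Controllability}
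\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the Receding Horizon Control (RHC) method can destabilize an undamped wave equation for arbitrarily long prediction horizons, even though the model is exact and all optimal trajectories tend to the turnpike. The main result concerns linear-quadratic problems with finitely many smooth actuators which excite every mode, collocated velocity sensors, and a terminal cost acting on finitely many modes. On any bounded domain, for almost every control weight, sampling time, and larger prediction horizon, the closed loop has trajectories which are not polynomially bounded. The growth is exponential under a weak separation condition on the frequencies. Under this condition, and without terminal cost, the result extends to one actuator and one non-collocated sensor once the horizon exceeds the travel time between them. For a generic square-integrable actuator on a rectangle, with collocated sensor and no terminal cost, all trajectories are bounded if and only if the sampling time equals the horizon. For distributed controls with collocated observation, stability for all sampling times and all terminal costs close to the value function is equivalent to exact controllability.
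\end{abstract}

\noindent\textbf{Key words.} Receding horizon control, model predictive control, wave equation, turnpike property, spillover, exact controllability.

\smallskip
\noindent\textbf{AMS subject classifications.} 49N10, 93B45, 93C20, 93D15, 35L05.

\section{Introduction}

\subsection{Context}

This article deals with the linear-quadratic problem
\begin{equation*}\label{P}\tag{$P$}
\inf_{u}\ \frac12\int_0^\infty \|Cy(t)\|^2+\alpha\|u(t)\|^2\dd t,
\qquad\text{subject to: }\dot y=Ay+Bu,\quad y(0)=y_0 .
\end{equation*}
Here $\alpha>0$, the operators $B$ and $C$ are bounded, and $A$ generates the undamped wave equation for $y=(w,w_t)$ on the energy space $Y$. The RHC method with sampling time $\tau>0$ and prediction horizon $T\ge\tau$ minimizes
\begin{equation}\label{eq:cost}
\frac12\int_0^T \|Cy(t)\|^2+\alpha\|u(t)\|^2\dd t+\frac{\sqrt\alpha}{2}\langle Qy(T),y(T)\rangle ,
\end{equation}
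where $Q$ is bounded, self-adjoint, and positive semi-definite. It applies the minimizer on $(0,\tau)$ and starts again from $y(\tau)=:\Phi y_0$. The resulting trajectory satisfies $y_{RH}(n\tau)=\Phi^ny_0$. We call the method \emph{unstable} if
\[
\sup_{n\ge1}\,n^{-s}\|\Phi^n\|=\infty\quad\text{for all }s\ge0,
\]
and \emph{exponentially unstable} if $\Phi$ has an eigenvalue of modulus larger than one. In both cases, the Banach--Steinhaus theorem shows that $y_{RH}$ is not polynomially bounded for $y_0$ in a residual subset of $Y$.

Breiten and Pfeiffer \cite{BP} analyzed the method for parabolic equations which are exponentially stabilizable and detectable. They showed that its error is of order $e^{-\lambda(2T-\tau)}$ for $\tau\ge\tau_0$, with a factor proportional to the error made on the value function by the terminal cost. Their problems contain affine terms, which a translation by the turnpike removes. Their basic terminal cost, the linear form given by the static Lagrange multiplier (see also \cite{ZF}), then becomes $Q=0$. They ask whether a good approximation of the value function always yields an efficient control, answer positively in their setting, and propose the wave equation as the next case to be studied.

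For waves, exponential stabilizability is restrictive. It never holds with finitely many bounded actuators \cite{Gib}, and it requires a geometric condition for distributed controls \cite{BLR}. Problem \eqref{P} can nevertheless behave very well. If $C=B^*$ and every mode is actuated, all optimal trajectories tend to zero, the finite-horizon solutions converge to them uniformly, and the value function corresponds to $Q=I$. Our aim is to show that the RHC method fails even in this situation. We obtain three results.

\begin{itemize}
\item Take finitely many smooth actuators which excite every mode, $C=B^*$, and $Q$ acting on finitely many modes, for instance $Q=0$ or a spectral truncation of the value function. Then the method is unstable for almost every $(\alpha,\tau,T)$ with $\tau<T$ (Theorem \ref{thm:main}). No condition on the bounded domain is needed. Under the separation condition (S) below, the instability is exponential. Under (S) and for $Q=0$, it also occurs with one actuator and one non-collocated sensor, both smooth and acting on every mode, unless $T$ is so short that the computed control vanishes.
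\item Suppose that the gaps between the frequencies tend to zero, as on a rectangle. For a generic actuator in $L^2$, with $C=B^*$ and $Q=0$, the method is exponentially unstable for \emph{all} $\alpha$ and \emph{all} $\tau<T$, whereas $\Phi$ is a contraction for $\tau=T$ (Theorem \ref{thm:generic}).
\item For a control distributed on an open set and $C=B^*$, the method is stable for all $\tau$ and all $Q$ close to $I$ in norm if and only if the equation is exactly controllable (Theorem \ref{thm:gcc}).
\end{itemize}

The growth rates produced by our proofs are very small. The results say that no fixed horizon suffices on arbitrarily long time intervals. They do not concern costs which penalize the full energy.

The mechanism is visible with two modes. The damping that the method induces on a weakly actuated mode, through a mode at frequency distance $\xi$, is proportional at leading order to
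\begin{equation}\label{eq:kernel}
\cV(\xi)=\int_{T-\tau}^T\frac{\sin(\xi t)}{\xi}\dd t=\frac{2\sin(\xi\tau/2)\,\sin\big(\xi(T-\tau/2)\big)}{\xi^2}.
\end{equation}
This is a de la Vall\'ee Poussin kernel. It is nonnegative only for $\tau=T$, when it is the Fej\'er kernel. To prove the main theorem, we compute the analogous quantity for a cluster of high modes interacting with the whole system. Time reversibility cancels its non-oscillating part. An equidistribution argument then provides clusters for which the remaining part has the wrong sign.

Let us mention related work. Stability of the RHC method for exactly controllable wave equations is proved in \cite{AGW,AK}. Exponential estimates under stabilizability and detectability are given in \cite{GSS} for general semigroups and in \cite{VZ} for the RHC method in finite dimension. Costs built from finitely many sensors are treated in \cite{AR}, with positive results for parabolic equations. For weakly controllable waves, decay and turnpike properties of the \emph{optimal} solutions are established in \cite{HZ,ZT}. Failure of the method for all horizons is known for some nonlinear problems \cite{MG,MW}, and in \cite{MG} it is cured by applying several steps of each computed control. The destabilization of high modes by a controller designed on a truncated model is the classical spillover effect \cite{Bal}. Here the model is exact and the full state is known. To our knowledge, instability caused by the truncation of the horizon alone, for arbitrarily long horizons, has not been shown before for linear-quadratic wave problems.

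Section \ref{sec:os} contains formulas for $\Phi$ and treats the case $\tau=T$. The main result is proved in Section \ref{sec:main}. Generic actuators and distributed controls are the subjects of Sections \ref{sec:generic} and \ref{sec:gcc}.

\subsection{Vector spaces}

Let $\Omega\subset\R^d$ be bounded and open, $H=L^2(\Omega)$, and $L=-\Delta$ with Dirichlet conditions. We set $Y=\mathcal D(L^{1/2})\times H$ and $A(w,v)=(v,-Lw)$, so that $A^*=-A$. The data are real. Spaces are complexified for spectral arguments, with inner products linear in the first variable.

Fix an orthonormal basis of $H$ made of real eigenfunctions. Each of them, with $L\varphi=\omega^2\varphi$, gives two vectors $2^{-1/2}(\varphi/(i\omega),\varphi)$, one for each sign of $\omega$. We obtain an orthonormal basis $(\phi_j)_{j\ge1}$ of $Y$ with $A\phi_j=i\omega_j\phi_j$, ordered by nondecreasing $|\omega_j|$. Comparison with a cube gives
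\begin{equation}\label{eq:weyl}
j\le M|\omega_j|^d .
\end{equation}
The letter $M$ denotes positive constants which may vary from line to line. In Sections \ref{sec:os}--\ref{sec:generic}, $L$ can be any positive definite self-adjoint operator with compact resolvent satisfying \eqref{eq:weyl}, so that beams and plates are covered as well.

\subsection{Assumptions}

We call a function \emph{smooth} if it lies in $\bigcap_s\mathcal D(L^s)$. This is the case of all functions in $C_c^\infty(\Omega)$. The separation condition mentioned above reads as follows.
\begin{itemize}
\item[(S)] There is $a>0$ such that, for infinitely many $j$, we have $|\omega_j-\omega_l|\ge|\omega_j|^{-a}$ for all $l\ne j$.
\end{itemize}
It holds on intervals and, by Liouville's inequality, on rectangles whose squared aspect ratio is an algebraic irrational number. Section \ref{sec:main} deals with the following two configurations.
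\begin{itemize}
\item[(A1)] [Collocated sensors] $Bu=(0,\sum_{i=1}^mu_i\mathsf b_i)$ and $C=B^*$. The functions $\mathsf b_i$ are smooth and linearly independent, and no eigenfunction of $L$ is orthogonal to all of them. Moreover, $Q\phi_j=0$ for all large $j$.
\item[(A2)] [One actuator, one sensor] $m=1$, $Bu=(0,u\mathsf b)$, and $C(w,v)$ is either $\langle w,\mathsf c\rangle_H$ or $\langle v,\mathsf c\rangle_H$. The functions $\mathsf b$ and $\mathsf c$ are smooth, and neither is orthogonal to an eigenfunction of $L$. Moreover, $Q=0$ and (S) holds.
\end{itemize}
We write $k(t)=Ce^{tA}B$ and call $T_*=\inf\{t>0: k(t)\ne0\}$ the travel time. Under (A1), $T_*=0$. Under (A2), $T_*$ is finite, since $k$ is almost periodic with nonzero Fourier coefficients. For $T\le T_*$, the control has no effect on the observation and the method returns $u=0$.

\section{Linear optimality systems}\label{sec:os}

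In this section, $A$ can be any skew-adjoint operator. We set $\kappa=\alpha^{-1/2}$ and $D=BB^*$.

\subsection{General case}

Given $q\in Y$ and a square-integrable function $g$, consider the system
\begin{equation}\label{eq:os}
\begin{cases}
\dot y=Ay-\kappa Dp, & y(0)=y_0,\\
\dot p=Ap-\kappa C^*(Cy+g),\quad & p(T)=Qy(T)+q,
\end{cases}
\qquad u=-\kappa B^*p .
\end{equation}
It is the optimality system of the strictly convex problem obtained from \eqref{eq:cost} by replacing $Cy$ with $Cy+g$ and adding $\sqrt\alpha\re\langle q,y(T)\rangle$. The costate is $\sqrt\alpha\,p$. The system therefore has a unique mild solution.

For a solution of the state equation, we define $\cO$, $\cG$, and $\cR$ by
\[
\big(Cy(\cdot),\,\alpha^{1/4}Q^{1/2}y(T)\big)=\cO y_0+\cG u,\qquad y(\tau)=e^{\tau A}y_0+\cR u .
\]
We also set $\cM=(\alpha+\cG^*\cG)^{-1}\cG^*$ and $\cE q=\sqrt\alpha\,(\alpha+\cG^*\cG)^{-1}B^*e^{(\cdot-T)A}q$. The gradient of the reduced cost vanishes at the control of \eqref{eq:os}, which gives
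\begin{equation}\label{eq:u}
u=-\cM\big(\cO y_0+(g,0)\big)-\cE q,\qquad\text{and thus}\qquad \Phi=e^{\tau A}-\cR\cM\cO .
\end{equation}

Assume now that $B$ and $C$ have finite rank and that $Q$ has finite rank. Then $\cO$, $\cG$, and $\cR$ are Hilbert--Schmidt operators. For $|z|>1$, we define
\[
R_0(z)=(z-e^{\tau A})^{-1},\quad \cX(z)=R_0(z)\cR,\quad \cW(z)=\cO\cX(z),\quad \chi(z)=\det\big(I+\cM\cW(z)\big).
\]
We refer to \cite{Sim} for Fredholm determinants. By \eqref{eq:u}, a point $z$ with $|z|>1$ is an eigenvalue of $\Phi$ if $\chi(z)=0$. Otherwise, it lies in the resolvent set and
\begin{equation}\label{eq:resolvent}
(z-\Phi)^{-1}=R_0-R_0\cR\,(I+\cM\cW)^{-1}\cM\cO R_0 .
\end{equation}

\subsection{Collocated case}

Let $C=B^*$. We denote by $S(t)=e^{t(A-\kappa D)}$ the damped group, which is contractive for $t\ge0$, and we set
\[
W(t)=\kappa\int_0^tS(s)DS(s)^*\dd s=\tfrac12\big(I-S(t)S(t)^*\big),\qquad \|W(t)\|\le\tfrac12 .
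\]
The next lemma is an instance of the usual Riccati decoupling \cite{BP,PZ}.

\begin{lemma}\label{lem:colloc}
Let $\|Q-I\|\le1$ and $\Lambda_0=(Q-I)\big(I+W(T)(Q-I)\big)^{-1}$. For $g=0$ and $q=0$, the solution to \eqref{eq:os} satisfies
\begin{equation}\label{eq:colloc}
p(t)-y(t)=S(T-t)^*\Lambda_0S(T)y_0,\qquad y(t)=S(t)y_0-W(t)\big(p(t)-y(t)\big).
\end{equation}
\end{lemma}

\begin{proof}
The function $r=p-y$ solves $\dot r=(A+\kappa D)r$, so that $r(t)=S(T-t)^*r(T)$. From $\dot y=(A-\kappa D)y-\kappa Dr$, we get $y(t)=S(t)y_0-W(t)r(t)$. Together with $r(T)=(Q-I)y(T)$, this yields $r(T)=\Lambda_0S(T)y_0$.
\end{proof}

If $A$ has compact resolvent and $B^*$ annihilates no eigenvector of $A$, then $S(t)$ and $S(t)^*$ tend strongly to zero \cite{Ben}. This applies under (A1). The first statement below is classical, see \cite{HJ} for passive systems in general.

\begin{proposition}\label{prop:equal}
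Let $C=B^*$.
\begin{enumerate}
\item If $S(t)\to0$ strongly, the optimal trajectory of \eqref{P} is $\bar y(t)=S(t)y_0$ and the value is $\frac{\sqrt\alpha}2\|y_0\|^2$.
\item If $Q=0$ and $\tau=T$, then $\|\Phi\|\le1$ and $\sup_{t\ge0}\|y_{RH}(t)-S(t)y_0\|\le5\|S(T)y_0\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $Q=0$, so that $\|\Lambda_0\|\le2$. The minimum of \eqref{eq:cost} equals $\frac{\sqrt\alpha}2\langle p(0),y_0\rangle$ and bounds the value of \eqref{P} from below. By \eqref{eq:colloc}, it tends to $\frac{\sqrt\alpha}2\|y_0\|^2$ as $T\to\infty$. This limit is the cost of the feedback $u=-\kappa B^*y$, which proves the first statement.

The function $\|y\|^2-\|p\|^2$ is constant and $p(T)=0$, hence $\|y(T)\|\le\|y_0\|$. Let $\epsilon=\|S(T)y_0\|$. By \eqref{eq:colloc}, $\|y(t)-S(t)y_0\|\le\epsilon$ on $[0,T]$. In particular, $\|y(t)\|\le2\|y_0\|$ and $\|y(T)\|\le2\epsilon$. For $t\ge T$, we deduce that $\|y_{RH}(t)\|\le4\epsilon$, while $\|S(t)y_0\|\le\epsilon$.
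\end{proof}

We shall use twice the following standard averaging lemma.

\begin{lemma}\label{lem:avg}
Let $V_n,V\colon[-T,T]\to\mathcal L(Y)$ be continuous and uniformly bounded. Assume that $E_n(t)=\int_0^t(V_n-V)\dd s$ tends to zero in norm, uniformly in $t$. Then the solutions to $\dot Z_n=V_nZ_n$, $Z_n(0)=I$, converge in the same sense to the solution to $\dot Z=VZ$, $Z(0)=I$.
\end{lemma}

\begin{proof}
An integration by parts gives $Z_n-Z=\int_0^tV(Z_n-Z)\dd s+E_nZ_n-\int_0^tE_nV_nZ_n\dd s$. We conclude with Gronwall's lemma.
\end{proof}

\section{Instability of the RHC algorithm}\label{sec:main}

This section is devoted to the following theorem, whose proof is completed in subsection \ref{sub:proof}.

\begin{theorem}\label{thm:main}
Assume (A1) or (A2), and let $\theta>1$. There is a null set $\mathcal Z\subset(0,\infty)$ such that, for all $\tau\notin\mathcal Z$ with $T=\theta\tau>T_*$, the RHC method is unstable in each of the following cases:
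\begin{enumerate}
\item[(a)] $2\theta$ is not an integer and $\alpha$ lies outside a countable set, which depends on $T$;
\item[(b)] $m=1$, $k(T)\ne0$, and $\alpha$ exceeds a constant, which depends on $\tau$ and $T$.
\end{enumerate}
If (S) holds, then in these cases $\Phi$ has infinitely many eigenvalues of modulus larger than one. In particular, these conclusions hold for almost every $(\alpha,\tau,T)$ with $T>\max(\tau,T_*)$.
\end{theorem}

\begin{remark}
Under (A1) with $Q=0$, the choice $\tau=T$ gives a method whose error tends to zero uniformly on $[0,\infty)$ as $T\to\infty$, by Proposition \ref{prop:equal}. Almost every earlier re-optimization destroys this property, for almost every $\alpha$. In the parabolic case, by contrast, the estimate of \cite{BP} improves when $\tau$ decreases.
\end{remark}

For a position sensor, we replace $C$ by $iC$, which does not affect the problem. The vectors $b_j=B^*\phi_j$ and $c_j=C\phi_j$ then lie in $\R^m\setminus\{0\}$ in all cases. Their being real is the way time reversibility enters the proof. We set
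\[
z_j=e^{i\omega_j\tau},\qquad \beta_j=(|b_j||c_j|)^{1/4},\qquad \delta_j=\max(|b_j|,|c_j|)^{1/2}\ge\beta_j .
\]
By smoothness and \eqref{eq:weyl}, $\delta_j=O(|\omega_j|^{-s})$ and $\delta_j=O(j^{-s})$ for all $s$.

\subsection{Clusters of frequencies}

On a general domain, frequencies may be too close to be perturbed one at a time. We therefore group them.

\begin{lemma}\label{lem:cluster}
There exist nonempty finite sets $J_n$ and numbers $\xi_n>0$, $\ell_n>0$, with $\xi_{n+1}\ge\xi_n+1$, such that
\begin{equation}\label{eq:cluster}
|\omega_j-\xi_n|\le\ell_n-\beta_j\ \ (j\in J_n),\qquad
|\omega_l-\xi_n|\ge\ell_n+\delta_l\ \ (l\notin J_n),\qquad
\ell_n\le\sum_{j\in J_n}\beta_j .
\end{equation}
Moreover, with $e_n=\sum_{j\in J_n}\beta_j^4$, the matrices $e_n^{-1}\sum_{j\in J_n}c_jb_j^\top$ converge to a matrix $\rho$. If (S) holds, the sets $J_n$ are singletons.
\end{lemma}

\begin{proof}
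If (S) holds, take $J_n=\{j\}$, $\xi_n=\omega_j$, and $\ell_n=\beta_j$, where $\omega_j$ is a large positive frequency given by (S). The second inequality follows from (S) and the decay of $\delta_l$ when $|\omega_l|\ge\omega_j/2$, and it is clear for the other indices.

Otherwise, (A1) holds and $\beta_j=\delta_j$. The intervals $[\omega_j-\beta_j,\omega_j+\beta_j]$ form a locally finite family of finite total length. We take for $[\xi_n-\ell_n,\xi_n+\ell_n]$ connected components of their union, and for $J_n$ the corresponding indices. In both cases the matrices are bounded, and we pass to a subsequence.
\end{proof}

The clusters do not depend on $(\alpha,\tau,T)$ and are fixed from now on. Under (A1), $\rho$ is symmetric, positive semi-definite, and has trace one. Under (A2), $\rho=\pm1$. It follows from \eqref{eq:weyl} and \eqref{eq:cluster} that
\begin{equation}\label{eq:sizes}
|J_n|\le\max J_n\le M\xi_n^d,\qquad
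\frac{\ell_n}{|J_n|}\le\max_{j\in J_n}\beta_j\le\ell_n,\qquad
\ell_n=O(\xi_n^{-s})\ \text{ for all }s .
\end{equation}

\subsection{An instability criterion}

We first extend $\cX$ to most of the unit circle. We have
\begin{equation}\label{eq:X}
\cX(z)u=\sum_j\frac{r_j(u)}{z-z_j}\,\phi_j,\qquad r_j(u)=z_j\int_0^\tau e^{-i\omega_jt}\,b_j^\top u(t)\dd t .
\end{equation}
Consider the compact sets
\[
\Sigma_\varepsilon=\big\{|z|=1:\ |z-z_j|\ge\varepsilon j^{-4}\text{ for all }j\big\}.
\]
Their union $\Sigma$ over $\varepsilon>0$ has full measure in the circle. The series \eqref{eq:X} converges in trace norm, uniformly on each $\Sigma_\varepsilon$, and thus defines $\cX$, $\cW$, and $\chi$ on $\Sigma$. If $z$ tends to $z_*\in\Sigma$ nontangentially from outside, then $|z_*-z_j|\le M|z-z_j|$ for all $j$. Hence $\cX(z)\to\cX(z_*)$ in trace norm, by dominated convergence.

Let $|z|>1$ or $z\in\Sigma$, with $\chi(z)\ne0$. For $q\in Y$, set
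\begin{equation}\label{eq:floquet}
u=-\big(I+\cM\cW(z)\big)^{-1}\cE q,\qquad y_0=\cX(z)u .
\end{equation}
By \eqref{eq:u}, $u$ is the control of the solution $(y,p)$ to \eqref{eq:os} with $g=0$, and $y(\tau)=zy(0)$. We define $\cU(z)q=B^*p=-u/\kappa$. Since $AB$ is bounded, the formula
\begin{equation}\label{eq:C1}
B^*p(t)=B^*e^{(t-T)A}\big(Qy(T)+q\big)+\kappa\int_t^TB^*e^{(t-s)A}C^*Cy(s)\dd s
\end{equation}
shows that $\cU(z)$ is bounded from $Y$ to $C^1([0,T];\C^m)$. It also shows that, in this operator norm, $\cU(z)$ depends continuously on $B$, $AB$, $C$, and on the maps $q\mapsto u$ and $q\mapsto y_0$ of \eqref{eq:floquet}. We finally define a matrix $F(z)$ and a scalar $f(z)$ by
\[
F(z)v=\big(\cU(z)C^*v\big)(0)-z^{-1}\big(\cU(z)C^*v\big)(\tau),\qquad f(z)=\tr\big(F(z)\rho\big).
\]
The function $f$ is meromorphic in $\{|z|>1\}$ and holomorphic at infinity. It is continuous on $\Sigma_\varepsilon\cap\{\chi\ne0\}$, where it coincides with its nontangential limit.

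\begin{proposition}\label{prop:criterion}
Assume that, along a subsequence, $(e^{i\xi_n\tau},e^{i\xi_nT})\to(z_*,\zeta_*)$ and that, for some $\varepsilon>0$,
\begin{equation}\label{eq:dioph}
|e^{i\xi_n\tau}-z_l|\ge\varepsilon l^{-4}\quad\text{whenever }\tau|\omega_l-\xi_n|>1 .
\end{equation}
Then $z_*\in\Sigma_\varepsilon$. If moreover $\chi(z_*)\ne0$ and $\re\big(\zeta_*f(z_*)\big)>0$, the method is unstable. If in addition the sets $J_n$ are singletons, $\Phi$ has infinitely many eigenvalues of modulus larger than one.
\end{proposition}

\begin{proof}
For fixed $l$, inequality \eqref{eq:dioph} applies for all large $n$, so that $z_*\in\Sigma_\varepsilon$. In what follows, $n$ is large and belongs to the subsequence, constants are independent of $n$, and we write $J=J_n$ and $\ell=\ell_n$.

\emph{Step 1:} truncation.
Let $\cI=\{l: l\le\ell^{-1/5}\}$ and $\cI'=\cI\setminus J$. By \eqref{eq:sizes}, $\cI$ contains $J$, and $\cI'$ contains all $l$ with $Q\phi_l\ne0$. A set of indices used as a subscript means that $B$ and $C$ are composed with the orthogonal projection $P$ onto the corresponding modes. Thus $\cX_\cI$ is a partial sum of \eqref{eq:X} and $\cW_\cI=\cO\cX_\cI=\cW_{\cI'}+\cW_J$. By \eqref{eq:u},
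\begin{equation}\label{eq:trunc}
\|\Phi-\Phi_\cI\|\le M\sum_{l\notin\cI}\delta_l^2=O(\ell^s)\ \text{ for all }s,\qquad
\|\cM_\cI-\cM_{\cI'}\|\le Me_n .
\end{equation}
The second bound holds because $\cG_\cI-\cG_{\cI'}$ is the convolution with $\sum_{j\in J}c_jb_j^\top e^{i\omega_jt}$.

Let $\mathbb D=\{\xi\in\C:|\xi-\xi_n|\le\ell\}$ and write $z=e^{i\xi\tau}$. This change of variable is injective on $\mathbb D$. We claim that
\begin{equation}\label{eq:sep}
|z-z_l|\ge\delta_l/M\quad(l\in\cI',\ \xi\in\mathbb D),\qquad
|z-z_j|\ge\beta_j/M\quad(j\in J,\ \xi\in\partial\mathbb D).
\end{equation}
For frequencies within $1/\tau$ of $\xi_n$, this follows from \eqref{eq:cluster}, since $|e^{is}-1|\ge|s|/M$ for complex $s$ with $|s|\le2$. For the other $l\in\cI'$, we have $\ell\le\ell^{1/5}l^{-4}$, and \eqref{eq:dioph} gives $|z-z_l|\ge\varepsilon l^{-4}-M\ell\ge\frac\varepsilon2l^{-4}\ge\delta_l/M$.

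By \eqref{eq:sep}, the $l$-th term of $\cX_{\cI'}(z)$ has norm at most $M\delta_l$. Hence $\cX_{\cI'}(z)\to\cX(z_*)$, uniformly on $\mathbb D$. We also have $\cM_\cI\to\cM$, $\cM_{\cI'}\to\cM$, and $\cE_{\cI'}\to\cE$ in norm. Since $\chi(z_*)\ne0$, the operators $I+\cM_\cI\cW_{\cI'}(z)$ and $I+\cM_{\cI'}\cW_{\cI'}(z)$ have uniformly bounded inverses on $\mathbb D$, and
\begin{equation}\label{eq:Uconv}
\cU_{\cI'}(z)\to\cU(z_*)\quad\text{in }\mathcal L(Y,C^1),\text{ uniformly on }\mathbb D .
\end{equation}

\emph{Step 2:} a trace formula.
Let $\cN(z)=(I+\cM_\cI\cW_{\cI'}(z))^{-1}\cM_\cI$ and $\psi(z)=\det(I+\cN(z)\cW_J(z))$. The characteristic polynomial of $\Phi_\cI$ on the invariant subspace $P_\cI Y$ equals
\[
\prod_{l\in\cI}(z-z_l)\cdot\det\big(I+\cM_\cI\cW_{\cI'}(z)\big)\cdot\psi(z).
\]
For $j\in J$, we have $\cO\phi_j=(c_je^{i\omega_j\cdot},0)$. By \eqref{eq:sep}, the trace norm of $\cN\cW_J$ on $\partial\mathbb D$ is at most $M\sum_J\beta_j^3$, which tends to zero. On $\partial\mathbb D$, the function $\psi$ therefore has winding number zero and
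\[
\log\psi(z)=\sum_{j\in J}\frac{a_j(z)}{z-z_j}+O\Big(\big(\textstyle\sum_J\beta_j^3\big)^2\Big),\qquad a_j(z)=r_j\big(\cN(z)\cO\phi_j\big).
\]
By the argument principle, the characteristic polynomial has exactly $|J|$ roots $\lambda_j=e^{i\tilde\omega_j\tau}$ with $\tilde\omega_j\in\mathbb D$, and
\[
i\tau\sum_{j\in J}(\tilde\omega_j-\omega_j)=-\frac{\tau}{2\pi}\oint_{\partial\mathbb D}\log\psi\dd\xi
=-\sum_{j\in J}\frac{a_j(z_j)}{z_j}+O\Big(\ell\big(\textstyle\sum_J\beta_j^3\big)^2\Big).
\]
The remainder is $O(|J|^2\ell^3e_n)$. Replacing $\cM_\cI$ by $\cM_{\cI'}$ in $a_j$ adds an error $O(e_n^2)$, by \eqref{eq:trunc}. Both errors are $o(e_n\xi_n^{-2})$, by \eqref{eq:sizes}. Taking real parts, we obtain
\begin{equation}\label{eq:trace}
\sum_{j\in J}\log|\lambda_j|=\sum_{j\in J}\re\int_0^\tau e^{-i\omega_jt}\,b_j^\top u_j(t)\dd t+o(e_n\xi_n^{-2}),
\end{equation}
where $u_j=-(I+\cM_{\cI'}\cW_{\cI'}(z_j))^{-1}\cM_{\cI'}\cO\phi_j$.

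\emph{Step 3:} asymptotics of $u_j$.
All estimates in this step are uniform in $j\in J$. By \eqref{eq:u}, $u_j$ is the control of system \eqref{eq:os}, truncated to $\cI'$, with $g=c_je^{i\omega_jt}$, $q=0$, and $y_0=\cX_{\cI'}(z_j)u_j$. Its state satisfies $y(\tau)=z_jy(0)$.

We construct a time-harmonic solution of the same differential equations. Let $R_j$ be the inverse of $i\omega_j-A$ on $P_{\cI'}Y$, extended by zero. For $l\in\cI'$, we have $|\omega_j-\omega_l|\ge\delta_l$. The $l$-th components of $i\omega_jR_jB$ and $i\omega_jR_jC^*$ are thus bounded by $(1+|\omega_l|/\delta_l)\delta_l^2$. By dominated convergence,
\begin{equation}\label{eq:Rconv}
i\omega_jR_jB\to B,\qquad i\omega_jR_jC^*\to C^* .
\end{equation}
Define
\begin{gather*}
G=CR_jB=\sum_{l\in\cI'}\frac{c_lb_l^\top}{i(\omega_j-\omega_l)},\qquad \hat v=(I+\kappa^2GG^*)^{-1}c_j,\\
\hat u=-\kappa^2G^*\hat v,\qquad \hat y=R_jB\hat u,\qquad \hat p=-\kappa R_jC^*\hat v .
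\end{gather*}
We have $C\hat y+c_j=\hat v$ and, since $R_j^*=-R_j$, also $\hat u=-\kappa B^*\hat p$. Hence $e^{i\omega_jt}(\hat y,\hat p)$ solves the differential equations, with control $e^{i\omega_jt}\hat u$. The entries of $G$ are purely imaginary, so $\hat v$ is real and $\hat u$ is purely imaginary. \emph{The harmonic solution therefore does not contribute to \eqref{eq:trace}.}

The difference of the two solutions solves the truncated system with $g=0$ and $q=q_j:=-e^{i\omega_jT}(\hat p-Q\hat y)$. Its state lies in $P_{\cI'}Y$ and again satisfies $y(\tau)=z_jy(0)$. Its control is thus $\tilde u_j=-\kappa\,\cU_{\cI'}(z_j)q_j$. By \eqref{eq:Rconv}, $G=O(\xi_n^{-1})$, so that $\hat v-c_j$ and $\hat y$ are $O(|c_j|\xi_n^{-2})$. Using \eqref{eq:Rconv} and \eqref{eq:Uconv}, we get
\[
q_j=\frac{\kappa\zeta_*}{i\xi_n}\big(C^*c_j+o(|c_j|)\big),\qquad
\tilde u_j=-\frac{\kappa^2\zeta_*}{i\xi_n}\big(\cU(z_*)C^*c_j+o(|c_j|)\big)\quad\text{in }C^1 .
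\]
We integrate by parts and apply the Riemann--Lebesgue lemma to the derivative of the fixed matrix-valued function $\cU(z_*)C^*$. This gives
\[
\int_0^\tau e^{-i\omega_jt}\tilde u_j(t)\dd t=\frac{\kappa^2\zeta_*}{\xi_n^2}\big(F(z_*)c_j+o(|c_j|)\big).
\]
Inserting this in \eqref{eq:trace} and recalling the definition of $\rho$, we arrive at
\begin{equation}\label{eq:growth}
\sum_{j\in J}\log|\lambda_j|=\frac{\kappa^2e_n}{\xi_n^2}\Big(\re\big(\zeta_*f(z_*)\big)+o(1)\Big).
\end{equation}

\emph{Step 4:} instability.
We have $e_n\ge(\ell/|J|)^4$. By \eqref{eq:growth} and \eqref{eq:sizes}, one of the eigenvalues $\lambda_j$, which we call $\lambda$, satisfies $\eta:=|\lambda|-1\ge\ell^5$. Note also that $\eta\le M\ell$. If $\|\Phi^\nu\|\le M(1+\nu)^s$ for all $\nu$, the Neumann series gives $\|(\lambda-\Phi)^{-1}\|\le M\eta^{-s-1}$. Applying this bound to $(\lambda-\Phi)x$, where $x$ is a unit eigenvector of $\Phi_\cI$, we get $1\le M\ell^{-5(s+1)}\|\Phi-\Phi_\cI\|$. This contradicts \eqref{eq:trunc}.

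\emph{Step 5:} the case $J=\{j\}$.
Here $\psi(z)=1+a_j(z)/(z-z_j)$, and $|a_j|\le M\ell^4$ on a disc of radius $\ell/M$ centered at $z_j$. From $\psi(\lambda)=0$, we get $\eta\le|\lambda-z_j|\le M\ell^4$. By Cauchy's estimate, $|a_j'|\le M\ell^3$ inside the circle $\Gamma=\{|z-\lambda|=\eta/2\}$. On $\Gamma$, we thus have
\[
|\psi(z)|\ge|(z-z_j)\psi(z)|=|z-\lambda+a_j(z)-a_j(\lambda)|\ge\eta/4,\qquad\|R_0(z)\|\le2/\eta .
\]
Since $\cN\cW_J$ has rank at most one, $(I+\cN\cW_J)^{-1}=I-\cN\cW_J/\psi$. Formula \eqref{eq:resolvent} then yields $\|(z-\Phi_\cI)^{-1}\|\le M\eta^{-4}$ on $\Gamma$. By \eqref{eq:trunc}, $\Gamma$ lies in the resolvent set of $\Phi$, and the Riesz projections of $\Phi$ and $\Phi_\cI$ associated with $\Gamma$ differ by $o(1)$. Hence $\Phi$ has spectrum, and thus an eigenvalue, inside $\Gamma$. Its modulus is larger than one and tends to one as $n\to\infty$. We obtain in this way infinitely many distinct eigenvalues.
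\end{proof}

\subsection{Non-degeneracy}

The criterion is of no use if $f$ vanishes identically. We exclude this by evaluating $f$ at infinity. Under (A1), we use a strong-coupling limit, familiar from quantum Zeno dynamics \cite{FP}. Under (A2), we use a commutation argument for Hankel operators, in the spirit of \cite{MPT}.

\begin{lemma}\label{lem:nondeg}
For every $T>T_*$, the number $f(\infty)$ is independent of $\tau$ and vanishes for at most countably many values of $\alpha$.
\end{lemma}

\begin{proof}
We have $F(\infty)v=B^*p(0)$, where $(y,p)$ solves \eqref{eq:os} with $y_0=0$, $g=0$, and $q=C^*v$. Let $(y',p')$ solve \eqref{eq:os} with $y'(0)=Bv'$, $g=0$, and $q=0$. The function $\langle p,y'\rangle-\langle y,p'\rangle$ is constant. Comparing its values at $0$ and $T$, we get
\begin{equation}\label{eq:Finf}
F(\infty)^*v'=Cy'(T).
\end{equation}

\emph{Case (A1).} The functions $y'\pm p'$ evolve under the generators $A\mp\kappa D$. Therefore $y'(0)=\Xi(\kappa)y'(T)$, where
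\[
\Xi(\kappa)=\tfrac12e^{-T(A-\kappa D)}(I+Q)+\tfrac12e^{-T(A+\kappa D)}(I-Q).
\]
The map $\Xi$ is entire, and $\Xi(\kappa)$ is a compact perturbation of $\Xi(0)=e^{-TA}$. By the analytic Fredholm theorem, $h(\kappa)=\tr(\rho B^*\Xi(\kappa)^{-1}B)$ is meromorphic in $\C$. By \eqref{eq:Finf}, $h(\kappa)=\overline{f(\infty)}$ for all $\kappa>0$ outside a discrete set. It suffices to show that $h\not\equiv0$.

Let $P_B$ be the orthogonal projection onto the range of $B$. Since $A(0,\mathsf b_i)=(\mathsf b_i,0)$, we have $P_BAP_B=0$. The operator $V=AP_B-(AP_B)^*$ is bounded, and $A_0=A-V$ is skew-adjoint with $A_0P_B=0$. Thus $e^{tA_0}B=B$ and $e^{tA_0}$ commutes with $D$. For $\nu\in\R$,
\[
e^{-t(A_0-i\nu D)}Ve^{t(A_0-i\nu D)}=V_\nu(t)-V_\nu(t)^*,\qquad V_\nu(t)=e^{-tA_0}AP_Be^{-i\nu tD}.
\]
The range of $P_B$ is finite-dimensional and $D$ is positive definite on it. By the Riemann--Lebesgue lemma, $\int_0^tV_\nu\dd s\to0$ in norm as $|\nu|\to\infty$, uniformly for $|t|\le T$. Lemma \ref{lem:avg} gives
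\[
e^{-T(A-i\nu D)}=e^{-TA_0}e^{i\nu TD}+o(1).
\]
As $D$ has finitely many eigenvalues, there is a sequence $\nu_n\to\infty$ with $e^{i\nu_nTD}\to I$. Then $\Xi(i\nu_n)\to e^{-TA_0}$ in norm, and $h(i\nu_n)\to\tr(\rho B^*B)>0$.

\emph{Case (A2).} Multiplying $C$ by $i$ does not change $|F(\infty)|$, so we may assume that $k$ is real. Consider the compact self-adjoint operator on $L^2(0,T)$ defined by
\[
(\mathsf Hx)(t)=\int_{T-t}^Tk(t+s-T)\,x(s)\dd s .
\]
It is the composition of $\cG$ with time reversal. Hence $\mathsf H^2=\cG\cG^*$, and the optimal output for $y'(0)=B1$ is $Cy'=(I+\kappa^2\mathsf H^2)^{-1}k$. Since $(\mathsf Hx)(T)=\langle x,k\rangle$, relation \eqref{eq:Finf} becomes
\[
F(\infty)^*=k(T)-\kappa^2\big\langle\mathsf H(I+\kappa^2\mathsf H^2)^{-1}k,k\big\rangle .
\]
This is a real-analytic function of $\kappa\in\R$. Suppose that it vanishes identically. Then all odd moments of the spectral measure of $\mathsf H$ associated with $k$ vanish, so this measure is even. It is not concentrated at zero, because $\mathsf Hk$ is continuous and $(\mathsf Hk)(T)=\|k\|^2>0$ for $T>T_*$. Hence there are $\mu>0$ and real functions $x_\pm$ with $\mathsf Hx_\pm=\pm\mu x_\pm$ and $\langle x_\pm,k\rangle\ne0$. In particular, $x_+(T)=\langle x_+,k\rangle/\mu\ne0$.

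The operator $\mathsf H$ maps $L^2$ into $C^0$ and $C^0$ into $C^1$, so $x_+\in C^1$. For $x\in C^1$, we have $(\mathsf Hx)'=x(T)k-\mathsf Hx'$. Thus $(\mu+\mathsf H)x_+'=x_+(T)k$. Taking the inner product with $x_-$, we get $0=x_+(T)\langle k,x_-\rangle$, a contradiction.
\end{proof}

\subsection{Proof of the main result}\label{sub:proof}

We use two classical results. The first is due to Weyl \cite[Chapter 1, Section 4]{KN}: if $\xi_{n+1}\ge\xi_n+1$, then $N^{-1}\sum_{n\le N}e^{i\xi_nx}\to0$ for almost every $x\in\R$. The second is the Luzin--Privalov theorem \cite[Chapter 8]{CL}: a meromorphic function in a disc, with nontangential limit zero on a boundary set of positive measure, vanishes identically.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\mathbb H$ be the closure of $\{(e^{it},e^{i\theta t}):t\in\R\}$ in the two-dimensional torus, equipped with its Haar probability measure. Let $\pi_n=(e^{i\xi_n\tau},e^{i\xi_n\theta\tau})\in\mathbb H$.

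\emph{Step 1:} construction of $\mathcal Z$.
A character $z^{n_1}\zeta^{n_2}$ is trivial on $\mathbb H$ exactly when $n_1+n_2\theta=0$. By Weyl's result, $(\pi_n)$ is equidistributed in $\mathbb H$ for almost every $\tau$. Next, let
\[
\sigma_n(\tau)=\sum_{l:\ \tau|\omega_l-\xi_n|>1}l^{-2}\,|e^{i\xi_n\tau}-e^{i\omega_l\tau}|^{-1/2}.
\]
For $\tau_1>0$ and $|\xi|>1/\tau_1$, we have $\int_0^{\tau_1}|1-e^{i\xi\tau}|^{-1/2}\dd\tau\le M\tau_1$. Hence $\int_0^{\tau_1}\sigma_n\dd\tau\le M\tau_1$ for all $n$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\bar\sigma:=\liminf_{N\to\infty}\frac1N\sum_{n\le N}\sigma_n(\tau)<\infty
\end{equation}
for almost every $\tau$. Let $\mathcal Z$ be the null set where equidistribution or \eqref{eq:fatou} fails. It does not depend on $\alpha$. We fix $\tau\notin\mathcal Z$.

\emph{Step 2:} selection of a subsequence.
Assume that the set
\[
\mathcal P=\big\{(z,\zeta)\in\mathbb H:\ z\in\Sigma,\ \chi(z)\ne0,\ \re(\zeta f(z))>0\big\}
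\]
has measure $\gamma>0$. We show that Proposition \ref{prop:criterion} applies. Let $R=4(\bar\sigma+1)/\gamma$ and $\varepsilon=R^{-2}$. The inequality $\sigma_n\le R$ implies \eqref{eq:dioph}. By \eqref{eq:fatou}, for infinitely many $N$, it fails for at most $\gamma N/4$ indices $n\le N$.

The set $\mathcal B=\{(z,\zeta)\in\mathbb H:z\in\Sigma_\varepsilon\}\setminus\mathcal P$ is compact, by the continuity properties of $\chi$ and $f$, and has measure at most $1-\gamma$. It has a closed neighborhood $\mathcal B'$ in $\mathbb H$ of measure less than $1-\gamma/2$. By equidistribution, for all large $N$, at least $\gamma N/2$ indices $n\le N$ satisfy $\pi_n\notin\mathcal B'$.

Consequently, infinitely many $n$ satisfy both \eqref{eq:dioph} and $\pi_n\notin\mathcal B'$. A limit point $(z_*,\zeta_*)$ of these $\pi_n$ satisfies $z_*\in\Sigma_\varepsilon$ and does not lie in $\mathcal B$. It therefore lies in $\mathcal P$, as required.

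\emph{Step 3:} case (a).
By Lemma \ref{lem:nondeg}, $f(\infty)\ne0$ for $\alpha$ outside a countable set. Also, $\chi(\infty)=1$. The Luzin--Privalov theorem, applied in the variable $1/z$, shows that $\chi\ne0$ and then that $f\ne0$ almost everywhere on the circle.

Under the Haar measure, $z$ is uniformly distributed. Given $z$, the variable $\zeta$ is uniformly distributed on a coset of the closed group generated by $e^{2\pi i\theta}$. Since $2\theta$ is not an integer, this coset is the whole circle or a regular polygon with at least three vertices. It gives positive mass to every open half-plane whose boundary contains the origin. Hence $\mathcal P$ has positive measure.

\emph{Step 4:} case (b).
Fix $z\in\Sigma$ and let $\alpha\to\infty$. The operators $\cO$ and $\cG$ are $O(\alpha^{1/4})$, so $\cM\cW(z)$ and $\cE$ are $O(\alpha^{-1/2})$. Hence $\chi(z)\ne0$ for large $\alpha$, and $u$ and $y_0$ tend to zero in \eqref{eq:floquet}. By \eqref{eq:C1},
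\[
f(z)\to f_0(z):=\rho\big(\overline{k(T)}-z^{-1}\overline{k(T-\tau)}\big),\qquad\rho=\pm1 .
\]
Since $\theta>\theta-1>0$ and $k(T)\ne0$, the trigonometric polynomial $t\mapsto\re(e^{i\theta t}f_0(e^{it}))$ is nonzero and has mean zero. Thus $\re(\zeta f_0(z))>0$ on a nonempty open subset of $\mathbb H$. By Fatou's lemma, $\mathcal P$ has positive measure for all large $\alpha$.

\emph{Step 5:} almost all parameters.
By \eqref{eq:u}, $\Phi$ is strongly continuous in $(\alpha,\tau,T)$, so the norms $\|\Phi^n\|$ are Borel functions of the parameters. The number of zeros of $\chi$ in $\{|z|>1\}$ is lower semi-continuous, by Step 1 of the proof of Theorem \ref{thm:generic} below, which applies verbatim. The sets of parameters in question are thus measurable. The last statement of the theorem follows from case (a) and Fubini's theorem in the variables $(\theta,\tau,\alpha)$.
\end{proof}

\section{Generic actuators}\label{sec:generic}

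Theorem \ref{thm:main} covers integer ratios $T/\tau$ only for large $\alpha$. For a generic actuator in $H$, there is no exceptional parameter at all.

\begin{theorem}\label{thm:generic}
Assume that $|\omega_{j+1}|-|\omega_j|\to0$. Let $Bu=(0,u\mathsf b)$, $C=B^*$, and $Q=0$. For all $\mathsf b$ in a dense $G_\delta$ subset of $H$, and for all $\alpha>0$ and $T>0$, the RHC method is exponentially unstable if $0<\tau<T$, and $\|\Phi\|\le1$ if $\tau=T$.
\end{theorem}

\begin{remark}
The assumption holds on every rectangle: the frequencies with indices $(n,n')$ and $n'\le M\sqrt n$ fill the gap between those with indices $(n,1)$ and $(n+1,1)$ with steps $O(n^{-1/2})$. If the squared aspect ratio is irrational, the spectrum is simple and a generic $\mathsf b$ excites every mode. All optimal trajectories then tend to zero, by Proposition \ref{prop:equal}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
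The case $\tau=T$ is contained in Proposition \ref{prop:equal}. Let $\mathcal K$ be a compact subset of $\{(\alpha,\tau,T):\alpha>0,\ 0<\tau<T\}$. By Baire's theorem, it suffices to show that the set $H_{\mathcal K}$ of all $\mathsf b$ which give exponential instability at every point of $\mathcal K$ is open and dense.

\emph{Step 1:} openness.
We extend functions of time by zero to $(0,\infty)$. The operators $\cO$, $\cG$, and $\cR$ then depend continuously on $(\mathsf b,\alpha,\tau,T)$ in the Hilbert--Schmidt norm. For $|z|>1$, $R_0(z)$ is locally bounded and strongly continuous in $(z,\tau)$. Hence $\chi(z)$ is jointly continuous in $(z,\mathsf b,\alpha,\tau,T)$. By Hurwitz's theorem, its zeros in $\{|z|>1\}$ persist under small changes of $(\mathsf b,\alpha,\tau,T)$. Since $\mathcal K$ is compact, $H_{\mathcal K}$ is open.

\emph{Step 2:} a system with two modes.
Consider on $\C^2$ the collocated system with $A=\operatorname{diag}(0,i\xi)$ and $B=\epsilon(\mu,1)^\top$. Its impulse response is $k(t)=\epsilon^2(\mu^2+e^{i\xi t})$. By \eqref{eq:u}, $\Phi=e^{\tau A}-\kappa^2\cR\cG^*\cO+O(\epsilon^8)$, and $\cR\cG^*\cO=O(\epsilon^4)$. The first diagonal entry of $\cR\cG^*\cO$ equals $\epsilon^2\mu^2\int_0^\tau\int_0^{T-t}\overline{k(s)}\dd s\dd t$. If $e^{i\xi\tau}\ne1$, the matrix $\Phi$ thus has an eigenvalue of modulus
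\[
1-\kappa^2\epsilon^4\mu^2\big(\cV(\xi)+\mu^2\cV(0)\big)+O(\epsilon^8),
\]
with $\cV$ given by \eqref{eq:kernel}. The expansion is locally uniform in $(\alpha,\tau,T)$.

If $\tau<T$, then $\cV(\xi)<0$ for $\xi$ slightly larger than $\pi/(T-\tau/2)$, and this inequality implies $e^{i\xi\tau}\ne1$. We then choose $\mu>0$ such that $\cV(\xi)+\mu^2\cV(0)<0$. By compactness, there are finitely many pairs $(\xi^\nu,\mu^\nu)$, $\nu=1,\dots,\bar\nu$, with the following property. For every small $\epsilon>0$, there is $\eta>0$ such that, at each point of $\mathcal K$, one of the corresponding matrices $\Phi^{(\nu)}$ has spectral radius at least $1+\eta$.

\emph{Step 3:} density.
Let $\mathsf b^0$ be a finite combination of eigenfunctions, and fix a small $\epsilon>0$. By assumption, as $R\to\infty$, we can choose basis eigenfunctions $\varphi_\nu'$ and $\varphi_\nu''$ with frequencies $\nu R+o(1)$ and $\nu R+\xi^\nu+o(1)$. Let
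\[
\mathsf b=\mathsf b^0+\sqrt2\,\epsilon\sum_{\nu=1}^{\bar\nu}\big(\mu^\nu\varphi'_\nu+\varphi''_\nu\big).
\]
The actuated modes span an invariant subspace whose dimension does not depend on $R$. We split it into one block for $\mathsf b^0$ and, for each $\nu$, two blocks of dimension two, with frequencies near $\pm\nu R$. In modal coordinates, $D$ does not depend on $R$, and $A=A_R+A_\infty+o(1)$. Here $A_R$ equals $0$ or $\pm i\nu R$ on each block, and $A_\infty$ is diagonal and independent of $R$.

The off-diagonal blocks of $e^{-tA_R}De^{tA_R}$ oscillate with frequency at least $R$. By Lemma \ref{lem:avg}, $S(t)=e^{tA_R}S_\infty(t)+o(1)$, where $S_\infty$ is the direct sum of the damped groups of the separate blocks. The unitary matrices $e^{tA_R}$ commute with $S_\infty$ and $S_\infty^*$. Hence \eqref{eq:colloc} gives $\Phi=e^{\tau A_R}\Phi_\infty+o(1)$, uniformly on $\mathcal K$, where $\Phi_\infty$ is block-diagonal and has all the $\Phi^{(\nu)}$ among its blocks.

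The spectral radius of $e^{\tau A_R}\Phi_\infty$ is at least $1+\eta$. The spectral radius is uniformly continuous on bounded sets of matrices of a given size. Thus $\mathsf b\in H_{\mathcal K}$ for large $R$. Since $\|\mathsf b-\mathsf b^0\|\le M\epsilon$, the set $H_{\mathcal K}$ is dense.
\end{proof}

\section{Distributed controls}\label{sec:gcc}

We now let $\Omega$ be connected and $\Omega_0\subset\Omega$ be open and nonempty. We take $Bu=(0,1_{\Omega_0}u)$ for $u\in L^2(\Omega_0)$, and $C=B^*$, so that $D$ is an orthogonal projection. No eigenfunction vanishes on $\Omega_0$. Hence $S$ and $S^*$ are strongly stable, and $Q=I$ represents the value function.

The group $S$ is exponentially stable if and only if the wave equation is exactly controllable from $\Omega_0$ in some time \cite{Har}. For smooth domains, the geometric control condition is sufficient and essentially necessary for this property \cite{BLR}. The next theorem shows that the same property decides whether every good approximation of the value function is a safe terminal cost.

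\begin{theorem}\label{thm:gcc}
Let $\alpha>0$.
\begin{enumerate}
\item If the equation is exactly controllable from $\Omega_0$, there is $\varepsilon>0$ such that $\Phi$ has spectral radius less than one whenever $\|Q-I\|\le\varepsilon$ and $0<\tau\le T$.
\item Otherwise, let $T>0$ and $\varepsilon\in(0,1)$. For every sufficiently small $\tau>0$, there is a real self-adjoint $Q$, with $\|Q-I\|\le\varepsilon$ and $\operatorname{rank}(Q-I)\le4$, for which the method is exponentially unstable.
\end{enumerate}
\end{theorem}

The first statement is a routine perturbation result, included for comparison. The second one uses the stability-radius construction of \cite{HP}. The fragility of strong stability under general perturbations is well known, see e.g.\ \cite{Pau}. The point here is that the perturbation comes from a real symmetric terminal cost.

\begin{proof}
By Lemma \ref{lem:colloc},
\begin{equation}\label{eq:PhiLambda}
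\Phi=\big(I-W(\tau)\Lambda\big)S(\tau),\qquad\Lambda=S(T-\tau)^*\Lambda_0S(T-\tau).
\end{equation}
Thus $\|\Phi-S(\tau)\|\le2\min(\kappa\tau,\frac12)\|Q-I\|$. If $S$ is exponentially stable, there are $\gamma>0$ and an equivalent norm for which $S(\tau)$ has norm at most $e^{-\gamma\tau}$ for all $\tau$. In this norm, $\Phi$ is bounded by $e^{-\gamma\tau}+M\varepsilon\min(\tau,1)$. This is less than one for all $\tau$ if $\varepsilon$ is small, which proves the first statement. Assume from now on that $S$ is not exponentially stable, and let $A_\pi=A-\kappa D$.

\emph{Step 1:} $(\lambda-A_\pi)^{-1}D$ is unbounded on $\{\re\lambda>0\}$.
Suppose that it is bounded by $M_0$. Taking adjoints and using Plancherel's theorem, we see that $g\mapsto D\int_0^tS(t-s)^*g(s)\dd s$ has norm at most $M_0$ on $L^2(0,\infty;Y)$. The choice $g(s)=1_{(0,t_0)}(s)S(s)^*x$ gives
\[
t_0^2\int_{t_0}^\infty\|DS(t)^*x\|^2\dd t\le M_0^2\,t_0\|x\|^2 .
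\]
By the energy identity and strong stability, the integral equals $\|S(t_0)^*x\|^2/(2\kappa)$. Hence $\|S(t_0)\|^2\le2\kappa M_0^2/t_0$, which implies exponential stability, a contradiction.

\emph{Step 2:} a resonant vector.
By Step 1, there are $\lambda$ with $\re\lambda>0$ and a unit vector $v=Dv$ such that $x=\kappa(\lambda-A_\pi)^{-1}v$ has an arbitrarily large norm $N$. We have
\[
(\lambda-A)x=\kappa D(v-x).
\]
Taking the real part of the inner product with $x$, we get $\|Dx\|\le1$. Then $|\lambda|N\ge\|Ax\|-2\kappa\ge|\omega_1|N-2\kappa$. Since $A$ is real and skew-adjoint, $\langle Ax,\bar x\rangle=0$, and therefore $|\lambda||\langle x,\bar x\rangle|\le2\kappa$. For large $N$, it follows that $|\langle x,\bar x\rangle|\le N^2/4$.

For $a\in[-2,2]$, define
\[
v_a=v+ia\,\frac{(I-D)x}{\|(I-D)x\|^2},\qquad
x_{\tau,a}=S(\tau)\big(e^{\lambda\tau}-S(\tau)\big)^{-1}W(\tau)v_a=\sum_{n\ge1}e^{-n\lambda\tau}S(n\tau)W(\tau)v_a .
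\]
We have $Dv_a=v$, and $\|v_a\|\le2$ for large $N$. As $\tau\to0$, $W(\tau)v_a/\tau\to\kappa v$. The series is a Riemann sum for the Laplace transform of $S$, so $x_{\tau,a}\to x$, uniformly in $a$.

Now $\im\langle x,v_a\rangle=\im\langle x,v\rangle-a$ and $|\langle x,v\rangle|\le1$. By the intermediate value theorem, for every small $\tau$ there is $a\in[-2,2]$ such that $x'=x_{\tau,a}$ satisfies
\begin{equation}\label{eq:xprime}
\im\langle x',v_a\rangle=0,\qquad\|x'\|\ge N/2,\qquad|\langle x',\overline{x'}\rangle|\le\|x'\|^2/2 .
\end{equation}

\emph{Step 3:} construction of $Q$.
Let $X$ and $V$ be the operators on $\R^2$ with columns $(\re x',\im x')$ and $(\re v_a,\im v_a)$. By \eqref{eq:xprime}, $V^*X$ is symmetric and $X^*X\ge\frac14\|x'\|^2$. With $X^+=(X^*X)^{-1}X^*$, set
\[
\Lambda=-VX^+-(VX^+)^*+(X^+)^*V^*XX^+ .
\]
This operator is real and self-adjoint, and its rank is at most four. It satisfies $\Lambda x'=-v_a$ and $\|\Lambda\|\le3\|V\|\|X^+\|\le24/N$. Since $S$ is a group, we can define
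\[
\Lambda_0=S(\tau-T)^*\Lambda S(\tau-T),\qquad Q=I+\big(I-\Lambda_0W(T)\big)^{-1}\Lambda_0 .
\]
We have $\|\Lambda_0\|\le24e^{2\kappa T}/N$. If $N$ was chosen larger than $48e^{2\kappa T}/\varepsilon$, then $Q$ is well defined, real, and self-adjoint, with $\|Q-I\|\le\varepsilon$ and $\operatorname{rank}(Q-I)\le4$. The operator associated with $Q$ in Lemma \ref{lem:colloc} is $\Lambda_0$.

Finally, let $x''=(e^{\lambda\tau}-S(\tau))^{-1}W(\tau)v_a$, so that $S(\tau)x''=x'\ne0$. By \eqref{eq:PhiLambda},
\[
\Phi x''=S(\tau)x''+W(\tau)v_a=e^{\lambda\tau}x'' .
\]
Since $|e^{\lambda\tau}|>1$, the theorem is proved.
\end{proof}

\section*{Conclusion}

For undamped waves with finitely many smooth actuators and collocated sensors, convergence of the optimal trajectories to the turnpike does not carry over to the RHC method. If the terminal cost acts on finitely many modes and the prediction intervals overlap, the method is unstable for almost all parameters. Without terminal cost and without overlap, it converges uniformly in time. For collocated distributed controls, exact controllability is the precise condition under which all terminal costs close to the value function are stabilizing for all sampling times.

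Several questions remain open. For a given smooth actuator, we have treated integer and half-integer ratios $T/\tau$ only for large $\alpha$. We do not know whether the growth is always exponential when (S) fails. It would also be useful to estimate the largest growth rate as a function of $T$, and thus the amount of physical damping needed to suppress the instability.

\end{document}
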